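# Online Robust Planning without a Known Uncertainty Budget: A Self-Calibrating Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust online planners guard against simulator error by optimizing over all transition laws within a given radius of the simulator. This radius usually varies across the state space and must be supplied by the user. In a continuous state space it cannot, in general, be estimated from observed transitions. We show that it does not have to be estimated. Suppose only that the radius map is one of $N$ candidates. Over $K$ real episodes, our algorithm, *Self-Calibrating Robust Planning* (SCRP), earns the robust value of a planner that knows the map, up to regret $\tilde O(\sqrt{bK\log N})$. Here $b$ is a combinatorial parameter of the candidate class, which we call its breadth. For normalized returns, the bound does not depend on the states, the actions or the horizon, and the real dynamics may change adversarially at every step. A lower bound shows that breadth governs the regret class by class. For $d$ regions with separate unknown radii, the minimax regret is $\tilde\Theta(\min\{K,d^{1/3}K^{2/3},d\sqrt K\})$. Finally, we determine exactly which infinite classes admit sublinear regret.

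## 1 Introduction

In a Markov Decision Process (MDP) with a large or continuous state space, computing a complete policy is out of reach. Online planners instead simulate forward from the current state. Sparse Sampling (Kearns, Mansour, and Ng 2002) showed that the number of simulations need not depend on the number of states.

Simulators are rarely exact. *Robust MDPs* (Iyengar 2005; Nilim and El Ghaoui 2005) account for this by optimizing against every transition law within some radius of the simulated one. Shazman et al. (2025) combined the two ideas in *Robust Sparse Sampling* (RSS), which plans against total variation (TV) error at a cost independent of the state space.

RSS has to be told the radius. In its experiments the radius is positive in hazardous regions and zero elsewhere, so the planner receives a map of where the simulator is wrong and by how much. A map that is too small voids the guarantee, and one that is too large wastes reward. Shazman et al. list obtaining the radius as an open problem, particularly in changing or partially observed environments.

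Direct estimation is impossible in general. Let the simulator return a uniform point of $[0,1]$, and let the real system return a uniform element of a huge hidden set of random points. The TV distance is 1, yet the simulator looks perfect until some point repeats.

We therefore ask for the outcome that the estimate was meant to deliver. *Can an agent that does not know the radius map earn the robust value of an agent that does, using an amount of real experience independent of the state space?* We show when this is possible and what it costs. The agent needs a class of hypotheses about the size of the simulator's errors. It needs no class of hypotheses about the real dynamics or the value function.

### Contributions

- **Algorithm and guarantee.** SCRP uses RSS as a subroutine and has regret $\tilde O(\sqrt{bK\log N})$ against adaptive environments (Theorem 1). The breadth $b$ is 1 for an unknown constant radius, at most $d$ for $d$ regions, and at most $2n+1$ for an unknown hazardous box in $\mathbb R^n$.
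- **Optimality.** For every finite class with radii at most $1/2$, breadth determines the minimax regret up to a factor $\tilde O(\sqrt{\log N})$ and an additive $\sqrt K$ (Theorem 2). For $d$ regions we find the rate up to logarithms (Theorem 3).
- **Characterization.** An arbitrary class admits sublinear regret if and only if it avoids one combinatorial pattern (Theorem 4).
- **The need for state observations.** An agent that sees only its rewards needs $e^{\Omega(d)}$ episodes for $d$ regions (Proposition 1). Tuning the radius by comparing returns is thus exponentially slower than SCRP.

### Related Work

RSS has been followed by robust tree search methods (Dam et al. 2026; Massas and Indelman 2026) and by a planner for robust POMDPs (Caduri Kalif and Indelman 2026). These take the uncertainty set as an input. Suilen et al. (2022) learn uncertainty sets from data in finite MDPs.

Jiang (2018) and Vemula et al. (2020) learn to avoid state-action pairs at which a simulator is wrong. Jiang's bounds grow with the number of such pairs, and Vemula et al. assume deterministic dynamics. Here the simulator may be wrong everywhere, errors are hidden by noise, and no state need be visited twice.

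Regret against a robust value was studied in finite models by Lim, Xu, and Mannor (2013) and Tian et al. (2021). The closest work is that of Appel and Kosoy (2025), whose general framework covers problems like ours. They give upper and lower bounds, which are not tight, through a decision-estimation coefficient. For robust MDPs with horizon $H$ they obtain $\tilde O(H\sqrt{|\mathcal S|^3|\mathcal A|K})$, which is vacuous for infinite state spaces.

Several of our ingredients have precedents. Favoring hypotheses that promise more comes from Feel-Good Thompson Sampling (Zhang 2022), and Appel and Kosoy also test robust hypotheses by betting. Our two combinatorial notions are one-sided relatives of the star number (Hanneke and Yang 2015) and the eluder dimension (Russo and Van Roy 2013). Other borrowed arguments are credited where they appear.

## 2 Preliminaries

### Robust MDPs with a Radius Map

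A *simulator* is an MDP $(\mathcal S,\mathcal A,r,P^o,\gamma)$ with a measurable state space, finitely many actions, rewards in $[0,1]$, and $\gamma\in[1/2,1)$. As in Shazman et al., there is an absorbing fail state $s_f$ with reward zero.

Each pair $(s,a)$ has a known *label* $\phi(s,a)\in\mathcal X$, such as a position, a terrain type, or the pair itself. A special label $\bot$ marks *trusted* pairs, including those at $s_f$. A *radius map* is a function $g:\mathcal X\to[0,1]$. All functions are assumed measurable.

We multiply rewards by $1-\gamma$, so that values lie in $[0,1]$. The robust optimal values for $g$ satisfy $V_g(s)=\max_aQ_g(s,a)$ and

$$Q_g(s,a)=(1-\gamma)r(s,a)+\gamma\inf\big\{\mathbb E_PV_g:\ \mathrm{TV}(P,P^o_{s,a})\le g(\phi(s,a))\big\}.\tag{1}$$

The corresponding Bellman operator $\mathcal T_g$ is monotone and is a $\gamma$-contraction.

### Dual Form

If $V:\mathcal S\to[0,1]$ and $V(s_f)=0$, then (Panaganti et al. 2022)

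$$\inf_{\mathrm{TV}(P,P^o_{s,a})\le\rho}\mathbb E_PV=\max_{\eta\in[0,1]}\big\{\mathbb E_{P^o_{s,a}}\min(V,\eta)-\rho\eta\big\}.\tag{2}$$

The infimum is attained by moving probability $\rho$ from the most valuable successors to $s_f$.

### Robust Sparse Sampling

RSS builds a tree of depth $H$ with $C$ sampled successors per action and value zero at the leaves. It backs up values by (1) and (2), with sample averages in place of expectations. At the root it obtains $\hat Q(s,\cdot)\in[0,1]^{\mathcal A}$ and returns the maximum and a maximizing action.

Given $\xi,\delta'\in(0,1)$, one can choose $H$ and $C$, independently of $\mathcal S$ and $g$, so that

$$\max_a|\hat Q(s,a)-Q_g(s,a)|\le\xi\tag{3}$$

with probability at least $1-\delta'$. Lemma 1 proves this version of their guarantee, which allows zero radii.

### Planning with an Unknown Radius

The agent has the simulator and a nonempty class $\mathcal G$ of radius maps that vanish at $\bot$. The true map $\rho^\star\in\mathcal G$ is unknown. There are $K\ge3$ real episodes of length $T=\lceil\ln K/(1-\gamma)\rceil$, so $\gamma^T\le1/K$.

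The environment chooses each start state. At step $t$ the agent observes $s_t$ and picks $a_t$, whose label is $x_t=\phi(s_t,a_t)$. The environment then chooses any law $P_t$ with

$$\mathrm{TV}(P_t,P^o_{s_t,a_t})\le\rho^\star(x_t),$$

and $s_{t+1}$ is drawn from $P_t$. The environment's choices may depend on the entire past, including the agent's past random choices.

Let $s^k_0$ be the start state of episode $k$, and let $R_k=(1-\gamma)\sum_{t<T}\gamma^tr(s_t,a_t)$ be its return. The regret is

$$\mathrm{Reg}_K=\sum_{k=1}^K\big(V_{\rho^\star}(s_0^k)-R_k\big).$$

The minimax regret $\mathrm{Reg}^*_K(\mathcal G)$ is the infimum over agents of the worst expected regret. The worst case is over all labeled simulators with discount $\gamma$, all $\rho^\star\in\mathcal G$, and all environments. Tildes hide factors polylogarithmic in $K$, $d$ and $1/(1-\gamma)$.

## 3 Self-Calibrating Robust Planning (SCRP)

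### Testing Radii through Forecast Errors

Suppose that the agent follows RSS with a map $f$ for one episode, and that RSS returns the value $\hat v_t$ at $s_t$. Define

$$M_t=(1-\gamma)\sum_{j<t}\gamma^jr(s_j,a_j)+\gamma^t\hat v_t,\qquad Z_t=M_t-M_{t+1},\qquad D_t=M_t-M_0.$$

Thus $M_t\in[0,1]$ is the planner's current forecast of the return, and $Z_t$ is the drop in that forecast.

If the real error at step $t$ is at most $f(x_t)$, the expected drop is at most $2\xi$ (Lemma 3). A systematic drop is therefore evidence against *every* map $g$ with $g(x_t)\le f(x_t)$. In this way one episode tests many maps.

### Breadth

We first fix a scale for comparing radii. Put

$$\omega=\frac{1-\gamma}{\gamma},\qquad I_\epsilon(\rho)=\rho+\epsilon(\rho+\omega),\qquad g^+=\min\{1,I_\epsilon(g)\}.$$

Replacing $g$ by $g^+$ lowers the robust value by at most $\epsilon$ (Lemma 2).

**Definition 1.** Maps $g_1,\dots,g_n$ are *$\epsilon$-independent* if there are labels $x_1,\dots,x_n$ such that
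$$g_j(x_i)>I_\epsilon(g_i(x_i))\quad\text{for all }j\ne i.$$
The *breadth* $b_\epsilon(\mathcal G)$ is the largest size of an $\epsilon$-independent subfamily of $\mathcal G$.

Each map in an independent family considers some label safer than all the other maps do. Consequently $b_\epsilon\le b_0\le n$ if the pointwise minimum of every finite subfamily is already the pointwise minimum of at most $n$ of its members.

### SCRP Algorithm

For a distribution $q$ on the candidates $g_1,\dots,g_N$, let

$$p_j=\min_{x\in\mathcal X}\ q\big(\{i:\ g_i(x)\le g_j^+(x)\}\big)\ \ge\ q_j.\tag{4}$$

Wherever the agent goes while planning with $g_j^+$, each step tests candidates of total probability at least $p_j$.

> **Algorithm 1: SCRP**
>
> **Input:** candidates $g_1,\dots,g_N$, scale $\epsilon$, step size $\beta$.
>
> Set every weight $w_i$ to 1. In each episode:
>
> 1. For every $i$, run RSS with $g_i^+$ at the start state, obtaining a value $v_i$. Draw $J$ from the distribution $q_i\propto w_ie^{\beta v_i}$.
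> 2. Set $f=g_J^+$, $\kappa=\min\{1,128\beta/p_J\}$, and $U_i=Y_i=0$ for all $i$.
> 3. For $t=0,\dots,T-1$, act by RSS with $f$, reusing the call from step 1 when $t=0$. Observe $s_{t+1}$, run RSS there, and compute $Z_t$. If $\kappa<1$ and $q(\{i:U_i\ge1/4\})<p_J/2$, put
> $$S_t=\{i:\ U_i<\tfrac14,\ g_i(x_t)\le f(x_t)\},\qquad c_t=\frac{\beta(1+\kappa D_t)Z_t}{q(S_t)},$$
> and *charge* each $i\in S_t$ by adding $c_t$ to $U_i$ and $c_t^2$ to $Y_i$.
> 4. Set $\mu_i=1-U_i-(U_i)_+^2+8Y_i$ and $w_i\leftarrow w_ie^{\beta v_i}\mu_i$.

A candidate gains weight for the value it promises and loses weight for the drops that contradict it.

## 4 Theoretical Analysis of SCRP

### Performance Guarantees

**Theorem 1.** *Let $|\mathcal G|=N$, $\epsilon\in[0,1]$, $\delta\in(0,1)$ and $b=b_\epsilon(\mathcal G)$. For every simulator, every $\rho^\star\in\mathcal G$ and every environment, SCRP satisfies*
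$$\mathrm{Reg}_K\le\epsilon K+48\sqrt{bKL\ln K}$$
*with probability at least $1-\delta$, when run with*
$$L=\ln\frac{9N}\delta,\qquad\beta=\sqrt{\frac{L}{128\,bK\ln K}},\qquad\xi=\frac1{KT},\qquad\delta'=\frac{\delta}{3K(N+T)}.$$

With $\epsilon=0$ the bound involves no parameter of the MDP, not even $\gamma$. In that case the proof uses only (3) and the fact that uncertainty sets grow with the radius. It therefore also covers other divergences whenever a planner satisfying (3) is available.

**Proof Sketch.** Dividing by $q(S_t)$ makes the total charge equal, to first order, to $\beta$ times the agent's shortfall from its forecast. The total weight therefore grows according to the return actually earned. The true map is charged only at steps with essentially no expected drop, so its weight grows according to its robust value. Comparing the two bounds the regret.

Importance weighting costs about $\beta/p_J$ per episode. A graph argument shows that this averages to $\tilde O(b\beta)$.

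Two corrections keep the horizon out of the bound. An environment can move the forecast up and down many times, making $\sum_tZ_t^2$ large. The factor $1+\kappa D_t$ cancels this sum through a telescoping identity. The environment can also exhaust the weight of the candidates being tested. The term $-(U_i)_+^2$ then removes enough total weight to pay for the rest of the episode. Complete proofs are in Appendix A.

### Optimality

**Theorem 2.** *Let $\mathcal G$ be any class of $N$ maps with values in $[0,1/2]$, and put*
$$\Lambda=\sup_{\epsilon\in[0,1]}\min\Big\{\epsilon K,\ \sqrt{(b_\epsilon(\mathcal G)-1)K}\Big\}.$$
*Then, for every $\gamma\in[1/2,1)$,*
$$\frac\Lambda{220}\ \le\ \mathrm{Reg}^*_K(\mathcal G)\ \le\ 50\,(\Lambda+\sqrt K)\sqrt{\ln(9NK)\ln K}.$$

Next let $\mathcal G_d$ be the class of all radius maps on $\{\bot,1,\dots,d\}$ that vanish at $\bot$. It describes $d$ known regions, each with its own unknown radius.

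**Theorem 3.** *For every $d\ge2$,*
$$\mathrm{Reg}^*_K(\mathcal G_d)=\tilde\Theta\big(\min\{K,\ d^{1/3}K^{2/3},\ d\sqrt K\}\big).$$

The rate changes at $K=d$ and at $K=d^4$. A fine grid in $\mathcal G_d$ has breadth at most $d$ and $\ln N=\tilde O(d)$. Hence the factor $\sqrt{\ln N}$ in Theorems 1 and 2 cannot be removed in general.

These rates require observing where the forecast drops.

**Proposition 1.** *For the class $\mathcal G_d$, an agent that observes only start states and rewards in the real episodes has worst-case expected regret at least $K/64$ whenever $2K\le\lfloor e^{d/64}\rfloor$.*

### Which Classes Are Learnable

**Definition 2.** An *$\alpha$-ladder* of length $n$ in $\mathcal G$ is a sequence $(g_i,x_i)_{i\le n}$ in $\mathcal G\times\mathcal X$ such that
$$g_j(x_i)>g_i(x_i)+\alpha\quad\text{for all }j>i.$$

For the next theorem, assume that pointwise infima of subfamilies of $\mathcal G$ are measurable. This holds automatically when $\mathcal G$ is countable.

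**Theorem 4.** *Fix $\gamma$. Exactly one of the following holds.*

1. *For every $\alpha>0$, the $\alpha$-ladders in $\mathcal G$ have bounded length, and $\mathrm{Reg}_K^*(\mathcal G)=o(K)$.*
2. *For some $\alpha>0$, there are arbitrarily long $\alpha$-ladders, and $\mathrm{Reg}^*_K(\mathcal G)\ge\alpha K/32$ for every $K$.*

*Quantitatively, if $\epsilon\in(0,1]$ and every $(\epsilon\omega/2)$-ladder has length at most $m$, then $\mathrm{Reg}^*_K(\mathcal G)\le2\epsilon K+\tilde O(m\sqrt K)$.*

### Computational Complexity

Each episode of SCRP uses $N+T$ calls to RSS, $O(NT)$ further arithmetic operations, and one evaluation of (4). That evaluation involves only the class and makes no simulator calls. Each RSS call draws $O(H(|\mathcal A|C)^H)$ samples, so the simulation cost remains independent of the state space.

The rate $d^{1/3}K^{2/3}$ in Theorem 3 is attained by a simpler rule, given in Appendix A.4, with only $T+1$ calls per episode.

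## 5 Examples

We apply the bounds to the uncertainty structures of the two benchmarks of Shazman et al. No experiments are reported.

**FrozenLake.** The radius is one unknown number on cells next to holes and zero elsewhere. These maps are totally ordered, so the breadth is 1. After the discretization of Appendix A.4, the regret is $\tilde O(\sqrt K)$ on a board of any size.

**CartPole.** The radius has the form $\rho\,\mathbf 1\{x_a<|x|<x_b\}$. Suppose that $\rho$, $x_a$ and $x_b$ are all unknown. The minimum of finitely many such maps is determined by the smallest $\rho$, the largest $x_a$ and the smallest $x_b$, so the breadth is at most 3. The same argument gives $2n+1$ for axis-parallel boxes in $\mathbb R^n$.

With $B$-bit parameters the regret is $\tilde O(\sqrt{BK})$. With arbitrary real endpoints, growing intervals form ladders of every length. Some restriction on the endpoints is therefore necessary for a guarantee that holds over all simulators.

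## 6 Conclusions

A robust online planner can earn the robust value without knowing its uncertainty budget, even where that budget cannot be estimated. The real experience required depends on the class of possible budgets and not on the size of the planning problem. Breadth measures this cost for finite classes, and ladders decide whether it is finite for general ones.

**Limitations.** The guarantee is cumulative, so individual episodes may be unsafe while the agent learns. SCRP inherits the exponential simulation cost of RSS and enumerates the candidates. We do not know whether regret $\tilde O(d\sqrt K)$ for $\mathcal G_d$ is attainable with polynomially many planner calls. For an individual class, Theorem 2 leaves a factor of order $\sqrt{\ln N}$ undetermined. Finally, the benchmark is the rectangular robust value, which may be below the optimal value of the real system.

## Appendix A: Proofs

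### A.1 Properties of the Planner

**Lemma 1.** *Let $\lambda=(1-\gamma)\xi/2$. Choose $H$ with $\gamma^H\le\xi/2$, and then $C$ with $2H(|\mathcal A|C)^He^{-2C\lambda^2}\le\delta'$. Then (3) holds with probability at least $1-\delta'$.*

*Proof.* The empirical distribution function of $C$ i.i.d. real variables is uniformly within $\lambda$ of the true one, except with probability $2e^{-2C\lambda^2}$ (Massart 1990). Apply this to the values $V_g(s')$ of the sampled successors at each of the at most $H(|\mathcal A|C)^H$ node-action pairs, and suppose that all these events hold.

Since $\mathbb E\min(V,\eta)=\int_0^\eta\mathbb P(V>z)\,dz$, every sampled backup (2) of $V_g$ is within $\lambda$ of the exact one. The sampled backup is 1-Lipschitz in the successor values for the maximum norm. The largest error $e_h$ at height $h$ therefore satisfies $e_0\le1$ and $e_h\le\gamma(\lambda+e_{h-1})$. Hence $e_H\le\gamma^H+\lambda/(1-\gamma)\le\xi$. ∎

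In the upper bounds we analyze the process in which any output violating (3) is replaced by the exact $Q_g(s,\cdot)$. In this process (3) always holds. It agrees with the real process except with probability at most $\delta'$ times the number of calls.

**Lemma 2.** *If $f\le I_\epsilon(g)$ pointwise, then $V_f\ge V_g-\epsilon$.*

*Proof.* Put $W=(V_g-\epsilon)_+$. Fix $(s,a)$, and let $\rho$ and $\rho'$ be its radii under $g$ and $f$. Write $\mathcal B_\rho V$ for the quantity in (2). We claim that
$$\mathcal B_{\rho'}W\ge\mathcal B_\rho V_g-\epsilon(1+\omega).$$
Let $\eta$ attain $\mathcal B_\rho V_g$. If $\eta\le\epsilon$, then $\mathcal B_\rho V_g\le\epsilon$ and $\mathcal B_{\rho'}W\ge0$, which gives the claim. Otherwise use $\eta-\epsilon$ in $\mathcal B_{\rho'}W$. We have $\min(W,\eta-\epsilon)\ge\min(V_g,\eta)-\epsilon$. Since $(1+\epsilon)(\eta-\epsilon)\le\eta$, we also have $\rho'(\eta-\epsilon)\le\rho\eta+\epsilon\omega$. The claim follows.

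As $\gamma(1+\omega)=1$, we get $\mathcal T_fW\ge V_g-\epsilon$. Also $\mathcal T_fW\ge0$, so $\mathcal T_fW\ge W$. Iterating gives $V_f\ge W$. ∎

Let $\mathcal F_t$ contain the whole history up to and including the environment's choice of $P_t$.

**Lemma 3.** *Suppose that the agent follows RSS with $f$. On the event $\mathrm{TV}(P_t,P^o_{s_t,a_t})\le f(x_t)$, we have $\mathbb E[Z_t\mid\mathcal F_t]\le2\xi$.*

*Proof.* We have $Z_t=\gamma^t\big(\hat v_t-(1-\gamma)r(s_t,a_t)-\gamma\hat v_{t+1}\big)$. By (3), $\hat v_t\le Q_f(s_t,a_t)+\xi$ and $\hat v_{t+1}\ge V_f(s_{t+1})-\xi$. By (1), $Q_f(s_t,a_t)\le(1-\gamma)r(s_t,a_t)+\gamma\mathbb E_{P_t}V_f$. ∎

We will also use $|Z_t|\le1$, $|D_t|\le1$ and $D_T\le R_k+1/K-\hat v_0$. Since $D_{t+1}=D_t-Z_t$, for every $\tau\le T$ and $\kappa\in[0,1]$,

$$\sum_{t<\tau}\Big[-(1+\kappa D_t)Z_t+\frac\kappa2Z_t^2\Big]=D_\tau+\frac\kappa2D_\tau^2\le D_\tau+\frac\kappa2.\tag{5}$$

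### A.2 Proof of Theorem 1

We prove a more general statement, which is needed for Theorem 4. Each of the $N$ candidates may announce a new radius map $g_{i,k}$ at the start of episode $k$, as a function of the past. We assume that in every episode the announced maps have breadth at most $b$ at scale $\epsilon$.

Candidate $i$ is *violated* at a step if $\mathrm{TV}(P_t,P^o_{s_t,a_t})>g_{i,k}(x_t)$. It is *valid* if it is never violated. We omit $k$ when discussing one episode.

The first lemma is a Turán-type bound of the kind used for feedback graphs (Alon et al. 2017).

**Lemma 4.** *For every $z>0$, $q(\{j:p_j\le z\})\le2bz$.*

*Proof.* Let $B=\{j:p_j\le z,\ q_j>0\}$. For each $j\in B$ choose a label $y_j$ attaining (4). Draw an arc $j\to i$ whenever $g_i(y_j)\le I_\epsilon(g_j(y_j))$. Every vertex has a loop, and every out-neighborhood has mass at most $z$.

In the graph induced on any nonempty $B'\subseteq B$,
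$$\sum_{i\in B'}q_i\,q(\text{in-neighbors of }i)=\sum_{j\in B'}q_j\,q(\text{out-neighbors of }j)\le z\,q(B').$$
So some vertex has an in-neighborhood of mass at most $z$. Select it, delete it together with all its neighbors, and repeat. Each round deletes mass at most $2z$. No arc joins two distinct selected vertices, so their maps are $\epsilon$-independent. There are thus at most $b$ rounds. ∎

Write $p=p_J$. At a step with charges we have $p>128\beta$ and $q(S_t)>p/2$. Hence $c_t$ equals $Z_t$ times an $\mathcal F_t$-measurable number in $[0,1/32]$. It follows that $U_i\le9/32$ at all times, so $\mu_i>0$ and all weights stay positive.

**Lemma 5.** *In every episode and for every trajectory, $\sum_iq_i\mu_i\le1+\beta(D_T+\kappa)$.*

*Proof.* If $\kappa=1$, then every $\mu_i=1$, and the bound follows from $D_T\ge-1$.

Otherwise $\kappa=128\beta/p$. Let $\tau$ be the first step without charges, or $T$ if there is none. There are no charges after $\tau$ either, because the $U_i$ no longer change. At a step $t<\tau$, the sum $\sum_iq_i(-U_i+8Y_i)$ increases by
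$$-\beta(1+\kappa D_t)Z_t+\frac{8\beta^2(1+\kappa D_t)^2Z_t^2}{q(S_t)}\le\beta\Big[-(1+\kappa D_t)Z_t+\frac\kappa2Z_t^2\Big],$$
where we used $64\beta/p=\kappa/2$. By (5),
$$\sum_iq_i\mu_i\le1+\beta\Big(D_\tau+\frac\kappa2\Big)-\sum_iq_i(U_i)_+^2.$$
If $\tau=T$, this suffices. If $\tau<T$, candidates of mass at least $p/2$ have $U_i\ge1/4$. The last sum is then at least $p/32\ge4\beta\ge\beta(D_\tau-D_T)$. ∎

**Lemma 6.** *With probability at least $1-\delta/3$, every valid candidate satisfies $\sum_k\ln\mu_{i,k}\ge-L$.*

*Proof.* Fix $i$, and follow the running value $\mu=1-U_i-(U_i)_+^2+8Y_i$. It equals 1 at the start of each episode. Consider a step at which $i$ is charged $c=c_t$. Let $U$ and $\mu$ be the values before the step, and let $\mu'$ be the value after it. Then $U<1/4$ and $\mu\ge11/16$. Since $(U+c)_+^2\le(U_++c)^2$,
$$\mu'\ge\mu-(1+2U_+)c+7c^2.$$
Put $y=(1+2U_+)c/\mu$. Then $|y|\le3/32$, and
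$$2y^2\le2\cdot\frac94\cdot\frac{16}{11}\cdot\frac{c^2}\mu\le\frac{7c^2}\mu.$$
Thus $\mu'/\mu\ge1-y+2y^2$. Because $(1+y)(1-y+2y^2)=1+y^2+2y^3\ge1$, we obtain $\mu/\mu'\le1+y$.

Suppose that $i$ is not violated at this step. The real error is then at most $g_i(x_t)\le f(x_t)$, so Lemma 3 applies. The variable $y$ is $Z_t$ times an $\mathcal F_t$-measurable number in $[0,3/32]$. Hence $\mathbb E[\mu/\mu'\mid\mathcal F_t]\le1+\xi$. At steps where $i$ is not charged, $\mu/\mu'=1$.

Let $\Pi_i$ be the product of the ratios $\mu/\mu'$ over all steps, in all episodes, before the first violation of $i$. Violation at a step is $\mathcal F_t$-measurable, so $\mathbb E\Pi_i\le(1+\xi)^{KT}\le e$. By Markov's inequality and a union bound, $\Pi_i\le9N/\delta$ for all $i$ with probability at least $1-\delta/3$. For a valid candidate, $\Pi_i=\prod_k\mu_{i,k}^{-1}$. ∎

**Theorem 1 (general form).** *With the stated parameters and with probability at least $1-\delta$, every valid candidate $i$ satisfies*
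$$\sum_k\big(V_{g_{i,k}}(s_0^k)-R_k\big)\le\epsilon K+48\sqrt{bKL\ln K}.$$

*Proof.* Let $W_k$ be the total weight before episode $k$, and let $\bar v=\sum_iq_iv_i$. Jensen's inequality and Lemma 5 give
$$\ln\frac{W_{k+1}}{W_k}=-\ln\sum_iq_ie^{-\beta v_i}+\ln\sum_iq_i\mu_i\le\beta(\bar v+D_T+\kappa)\le\beta\Big(R_k+\frac1K+X_k\Big),\tag{6}$$
where $X_k=\bar v-v_J+\kappa$.

Condition on the history just before $J$ is drawn. Then $X_k$ lies in an interval of length 2. By Lemma 4, its mean is
$$\mathbb E\kappa=\int_0^1\mathbb P(\kappa>z)\,dz\le\frac1K+\int_{1/K}^1\frac{256\,b\beta}z\,dz=\frac1K+256\,b\beta\ln K.$$
By the Azuma–Hoeffding inequality, with probability at least $1-\delta/3$,
$$\sum_kX_k\le1+256\,b\beta K\ln K+\sqrt{2KL}.$$

On the event of Lemma 6, a valid candidate $i$ gives
$$\ln\frac{W_{K+1}}{W_1}\ge\beta\sum_kv_{i,k}-L-\ln N\ge\beta\sum_kv_{i,k}-2L.$$
Moreover $v_{i,k}\ge V_{g_{i,k}}(s^k_0)-\epsilon-\xi$, by (3) and Lemma 2. Summing (6) and combining these bounds yields
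$$\sum_k\big(V_{g_{i,k}}(s_0^k)-R_k\big)\le\epsilon K+\frac{2L}\beta+256\,b\beta K\ln K+\sqrt{2KL}+3.$$
The two terms containing $\beta$ sum to $32\sqrt2\sqrt{bKL\ln K}$. Since $K\ge3$ and $L\ge2$, the last two terms sum to at most $2.7\sqrt{bKL\ln K}$. Planner failures account for the remaining probability $\delta/3$. ∎

Theorem 1 follows because the candidate $\rho^\star$ is always valid.

### A.3 Proof of Theorem 2

All our lower bounds hold even if the agent knows the simulator completely. They use a trusted absorbing state $s_+$ with reward 1. Every other state has reward 0.

A *gate* with label $x$ and base $u\in[0,1/2]$ is a state at which all actions have label $x$ and the same transition law. Put $\sigma=u+\omega\le3/2$. The simulator moves from the gate to $s_+$ with probability $u+\sigma/6$, moves to $s_f$ with probability $\sigma/6$, and otherwise stays. This is well defined because $u+\sigma/3\le1$.

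Fix $\Delta\in[0,1/6]$. The real gate is *good* if the environment shifts probability $u$ from $s_+$ to $s_f$. It is *bad* if the environment shifts probability $I_\Delta(u)=u+\Delta\sigma$. The value of a bad gate solves
$$V=\gamma\big[(1/6-\Delta)\sigma+(1-u-\sigma/3)V\big].$$
Since $1-\gamma+\gamma u=\gamma\sigma$, this gives $V=1/8-3\Delta/4$. A good gate has value $1/8$. This is also the robust value of the gate at radius $u$, because shifting mass from value 1 to value 0 is the worst perturbation.

The next lemma is the bandit argument of Auer et al. (2002), applied to gates.

**Lemma 7.** *Suppose that a start state has trusted actions leading deterministically to $A\ge2$ gates, and that any other action leads to $s_f$. A uniformly random gate $J$ is good and has true radius equal to its base. The other gates are bad. If $\Delta\le\min\{1/6,\sqrt{A/n}/20\}$, the expected regret over $n$ episodes from this state is at least $n\Delta/11$.*

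*Proof.* The robust value of the start state is at least $\gamma/8$, and truncating an episode can only lower its return. So choosing $J$ has nonnegative expected regret. Any other choice has expected regret at least $3\gamma\Delta/4\ge3\Delta/8$.

The exit time from a gate has the same law whether the gate is good or bad, and it is independent of the destination. The destination is $s_+$ with some probability $\pi\le1/2$ for a good gate, and with probability $(1-6\Delta)\pi$ for a bad one. Bounding KL divergence by $\chi^2$ divergence, one visit has
$$\mathrm{KL}(\text{bad}\,\|\,\text{good})\le\frac{(6\Delta\pi)^2}{\pi(1-\pi)}\le36\Delta^2.$$

Let $n_j$ count the episodes that choose gate $j$. Let $\mathbb E_j$ refer to $J=j$, and $\mathbb E_0$ to the process in which all gates are bad. The chain rule and Pinsker's inequality give $\mathbb E_jn_j\le\mathbb E_0n_j+n\sqrt{18\Delta^2\mathbb E_0n_j}$. Averaging over $j$ and using concavity,
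$$\mathbb En_J\le n/A+n\Delta\sqrt{18n/A}\le3n/4.$$
The regret is therefore at least $3n\Delta/32\ge n\Delta/11$. ∎

*Proof of Theorem 2.* For the lower bound, fix $\epsilon$ with $b=b_\epsilon\ge2$, and take an $\epsilon$-independent family $(g_i,x_i)_{i\le b}$. Give gate $i$ label $x_i$ and base $g_i(x_i)$. Let $\rho^\star=g_J$ and $\Delta=\min\{\epsilon/6,\sqrt{b/K}/20\}$. Every gate $i\ne J$ is allowed to be bad, since $g_J(x_i)>I_\Delta(g_i(x_i))$. Lemma 7 gives regret at least $\min\{\epsilon K,\sqrt{bK}\}/220$. Scales with $b_\epsilon=1$ contribute zero to $\Lambda$.

For the upper bound, put $\epsilon=(\Lambda+1)/K$. If $\epsilon>1$, use $\mathrm{Reg}_K\le K$. Otherwise $\epsilon K>\Lambda$ forces $\sqrt{(b_\epsilon-1)K}\le\Lambda$, and so $\sqrt{b_\epsilon K}\le\Lambda+\sqrt K$. Theorem 1 with $\delta=1/K$ bounds the expected regret by
$$\Lambda+2+48(\Lambda+\sqrt K)\sqrt{\ln(9NK)\ln K},$$
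which implies the claim. ∎

### A.4 Proof of Theorem 3

**Lower bound.** We use phases in which the best choice is successively removed, as Kleinberg, Niculescu-Mizil, and Sharma (2010) do for sleeping bandits. Put
$$\nu=\min\big\{\lfloor d/2\rfloor,\ \lceil(K/d)^{1/3}\rceil\big\},\qquad\Delta=\min\Big\{\frac1{6\nu},\ \frac1{40}\sqrt{\frac{d\nu}K}\Big\}.$$
Split the episodes into $\nu$ phases, each of length at most $2K/\nu$. Let $u_1=0$ and $u_{\ell+1}=I_\Delta(u_\ell)$. Then $u_{\nu+1}=\omega((1+\Delta)^\nu-1)\le e^{1/6}-1<1/2$.

The simulator has a gate for every label in $[d]$ and every base $u_\ell$. For each $\ell$ and each $B\subseteq[d]$, it has a start state offering the gates with base $u_\ell$ and labels in $B$.

Draw distinct labels $J_1,\dots,J_\nu$ uniformly. Set $\rho^\star(J_\ell)=u_\ell$, and give the other labels in $[d]$ radius $u_{\nu+1}$. Phase $\ell$ uses base $u_\ell$ and $B=[d]\setminus\{J_1,\dots,J_{\ell-1}\}$. Gate $J_\ell$ is good. The other offered gates are bad, which is allowed because their radii are at least $u_{\ell+1}$.

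Given $J_1,\dots,J_{\ell-1}$ and the earlier history, $J_\ell$ is uniform on $B$, and $|B|\ge d/2+1$. Lemma 7 thus applies to every phase, and the total regret is at least $K\Delta/11$. The lower bound now follows from
$$K/\nu\ge\tfrac12\min\{K,d^{1/3}K^{2/3}\},\qquad\sqrt{d\nu K}\ge\min\{d\sqrt{K/3},\ d^{1/3}K^{2/3}\}.$$

**Discretization.** For $\epsilon\in(0,1]$, define levels $\ell_0=0$ and $\ell_{i+1}=\min\{1,I_\epsilon(\ell_i)\}$. Since $\ell_i=\min\{1,\omega((1+\epsilon)^i-1)\}$, there are $n=O(\epsilon^{-1}\ln\frac1{1-\gamma})$ distinct levels. Rounding $\rho^\star$ up to these levels gives a map $\bar\rho$ with $\rho^\star\le\bar\rho\le I_\epsilon(\rho^\star)$.

**The bound $\tilde O(d\sqrt K)$.** Use the levels for $\epsilon=1/K$. The resulting $n^d$ maps have $b_0\le d$, since one minimizer per region determines a pointwise minimum. The environment also respects $\bar\rho$, and $V_{\bar\rho}\ge V_{\rho^\star}-1/K$ by Lemma 2. Apply Theorem 1 to this finite class at scale zero, with $\delta=1/K$.

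**The bound $\tilde O(d^{1/3}K^{2/3})$.** The bound $K$ is trivial, so assume $K\ge d$. Use the levels for $\epsilon=(d/K)^{1/3}$, and put $\Gamma=(d+1)nK$.

The agent keeps a map $f$, initially zero. For each label $x$, including $\bot$, and each level $\ell$, it keeps a product $E_{x,\ell}$, initially 1. In each episode it follows RSS with $f$. After step $t$ it multiplies $E_{x_t,f(x_t)}$ by $1+y_t$, where
$$y_t=\tfrac\epsilon8(1+\epsilon D_t)Z_t\in[-\tfrac14,\tfrac14].$$
If this product reaches $\Gamma$, the agent makes no more updates in that episode. It then raises $f(x_t)$ by one level, if possible, for later episodes.

Suppose that $\ell\ge\rho^\star(x)$. By Lemma 3, $E_{x,\ell}/(1+\xi)^j$ is a nonnegative supermartingale in the total number $j$ of steps. With $\xi=1/(KT)$, the maximal inequality shows that $E_{x,\ell}$ reaches $\Gamma$ with probability at most $e/\Gamma$. So with probability at least $1-e/K$, no such product reaches $\Gamma$. On this event:

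- $f\le\bar\rho$ throughout;
- updates are interrupted in at most $dn$ episodes;
- every product ends below $2\Gamma$.

If an episode makes updates at steps $t<\tau$, then $\ln(1+y)\ge y-y^2$ and (5) give
$$\sum_{t<\tau}\ln(1+y_t)\ge\frac\epsilon8\sum_{t<\tau}\Big[(1+\epsilon D_t)Z_t-\frac\epsilon2Z_t^2\Big]\ge-\frac\epsilon8\Big(D_\tau+\frac\epsilon2\Big).$$
Summed over episodes, the left side is at most $(d+1)n\ln(2\Gamma)$. In interrupted episodes $D_\tau-D_T\le1$, and in the others $\tau=T$. By (3) and Lemma 2,
$$V_{\rho^\star}(s_0^k)-R_k\le-D_T+\epsilon+\xi+1/K.$$
Therefore
$$\mathrm{Reg}_K\le\frac{8(d+1)n\ln(2\Gamma)}\epsilon+\frac32\epsilon K+dn+2=\tilde O(d^{1/3}K^{2/3}).$$
With $\delta'=1/(K^2(T+1))$, all failure events together add $O(1)$ to the expected regret. ∎

### A.5 Proof of Theorem 4

**Bounded ladders.** Let $\alpha=\epsilon\omega/2$, and suppose that every $\alpha$-ladder has length at most $m$. Following Ben-David, Pál, and Shalev-Shwartz (2009), we create one candidate for each guess of the times at which mistakes occur.

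A candidate is indexed by a set $E$ of at most $m$ of the $KT$ steps, so $N\le(KT+1)^m$. It maintains a subfamily $G$, initially $\mathcal G$, with lower envelope $\underline G(x)=\inf_{g\in G}g(x)$. We set $\underline G=1$ if $G$ is empty. At each step in $E$, with observed label $x$, it updates
$$G\leftarrow\{g\in G:\ g(x)>\underline G(x)+2\alpha\}.\tag{7}$$
In episodes containing a step of $E$, it announces the constant map 1. In other episodes it announces $\min\{1,\underline G+2\alpha\}$.

*The announced maps have breadth at most $m$.* Take at least two $\epsilon$-independent announced maps $f_i$, with labels $x_i$ and subfamilies $G_i$. Then $f_j(x_i)>f_i(x_i)+2\alpha$ for $j\ne i$. In particular $f_i(x_i)<1$, so none of these maps is the constant 1, and $\underline G_j(x_i)>\underline G_i(x_i)+2\alpha$. Choose $g_i\in G_i$ with $g_i(x_i)<\underline G_i(x_i)+\alpha$. The pairs $(g_i,x_i)$ form an $\alpha$-ladder, so there are at most $m$ of them.

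*Some candidate is valid and has high value.* Along the realized sequence of labels, perform (7) exactly when $\rho^\star(x)>\underline G(x)+2\alpha$. Then $\rho^\star$ always stays in $G$. Just before the $i$th update, at label $x_i$, choose $g_i\in G$ with $g_i(x_i)<\underline G(x_i)+\alpha$. Every later $g_j$ survived that update, so $g_j(x_i)>g_i(x_i)+\alpha$. Hence there are at most $m$ updates, and their times index one of the candidates.

This candidate is valid. In episodes with an update it announces 1, and in the others its map is at least $\rho^\star$ at every visited label. In all but $m$ episodes its map is at most $\rho^\star+2\alpha\le I_\epsilon(\rho^\star)$ everywhere.

The general form of Theorem 1 covers all valid candidates simultaneously, so we may choose this one in hindsight. With Lemma 2 and $\delta=1/K$, it gives
$$\mathrm{Reg}_K^*(\mathcal G)\le2\epsilon K+m+1+48\sqrt{mK\ln\big(9K(KT+1)^m\big)\ln K}.$$
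This is the quantitative claim. If ladders are bounded at every scale, letting $K\to\infty$ and then $\epsilon\to0$ gives $\mathrm{Reg}^*_K(\mathcal G)=o(K)$.

**Unbounded ladders.** We use Ramsey's theorem as Li et al. (2022) do for the eluder dimension. Partition $[0,1]$ into finitely many intervals of length at most $\alpha/8$. In a long $\alpha$-ladder, color each index $i$ by the interval containing $g_i(x_i)$, and each pair $j<i$ by the interval containing $g_j(x_i)$.

The pigeonhole principle and Ramsey's theorem give a subladder of length $n=2^{K+1}-1$ and numbers $u,v\in[0,1]$ such that
$$g_i(x_i)\in[u,u+\tfrac\alpha8],\qquad g_j(x_i)\in[v,v+\tfrac\alpha8]\ \ (j<i),\qquad g_j(x_i)>u+\alpha\ \ (j>i).$$
Call an action *risky* if the simulator sends it to $s_+$ with certainty. In the real system it *fails*, by moving to $s_f$, with a probability that we specify. A risky action with label $x$ has robust value $\gamma(1-\rho^\star(x))$.

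*Case 1: $v\ge u+\alpha/2$.* Then $g_j(x_i)\ge u+\alpha/2$ for all $j\ne i$. Use one start state with $n$ risky actions labeled $x_1,\dots,x_n$, and let $\rho^\star=g_J$ for a uniform $J$. Action $J$ fails with probability $g_J(x_J)$, and every other action fails with probability $u+\alpha/2$.

Until the agent tries $J$, its observations are those of a system in which all actions are alike. It therefore tries $J$ with probability at most $K/n\le1/2$. Choosing $J$ has nonnegative expected regret, and any other choice has expected regret at least $3\gamma\alpha/8$. The total is at least $3\alpha K/32$.

*Case 2: $v<u+\alpha/2$.* Then $g_j(x_i)>v+\alpha/2$ for $j>i$. For each even $i$, create a start state with two actions. One is risky with label $x_i$. The other is trusted, and moves to $s_f$ with probability $v+\alpha/4$ and to $s_+$ otherwise.

Let $\rho^\star=g_J$, with $J$ uniform on the $2^K$ odd indices. The start states follow a binary search for $J$: each episode uses the even index $i$ that halves the remaining odd indices. The risky action fails with probability $v$ if $J<i$, and with probability $v+\alpha/2$ if $J>i$. Both choices respect $\rho^\star$.

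Given the history and the current start state, the two possibilities are equally likely. Either action therefore has expected return at most $\gamma(1-v-\alpha/4)$. The robust value is always at least this large, and it is larger by at least $\gamma\alpha/8$ when $J<i$. The expected regret is at least $K\gamma\alpha/16\ge\alpha K/32$. ∎

### A.6 Proof of Proposition 1

Let $n=\lfloor e^{d/64}\rfloor$. For two independent uniform subsets of $[d]$, Hoeffding's inequality gives $\mathbb P(|B\setminus B'|<d/8)\le e^{-d/32}$. Since $n(n-1)<e^{d/32}$, there are sets $B_1,\dots,B_n$ with $|B_i\setminus B_j|\ge d/8$ for all $i\ne j$.

At the start state, trusted action $i$ leads to a state $(i,x)$ with $x$ uniform in $B_i$. There all actions are risky, with label $x$. Draw $J$ uniformly, and let $\rho^\star$ be 0 on $B_J$ and 1 on $[d]\setminus B_J$. Action $J$ never fails, so the robust value is $\gamma^2$.

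For $i\ne J$, let the states $(i,x)$ with $x\notin B_J$ fail with probability $|B_i|/(8|B_i\setminus B_J|)\le1$. Every action $i\ne J$ then fails with total probability exactly $1/8$, so all these actions produce the same law of rewards. An agent that sees only start states and rewards tries $J$ with probability at most $K/n\le1/2$.

Choosing $J$ has nonnegative regret, and any other choice has expected regret at least $\gamma^2/8\ge1/32$. The total is at least $K/64$. ∎
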